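# Momentum Makes Gradient Temporal Difference Learning Globally Convergent

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal difference (TD) learning can cycle when the approximator is nonlinear or the policy depends on the parameters. Gradient TD methods avoid cycling, but they are only known to reach stationary points of their objective, and such points need not solve the TD equation. We show that heavy ball momentum removes this obstacle. We take the GTD-M recursion of Deb and Bhatnagar, add one scalar homotopy parameter, and make momentum the slowest of the three timescales instead of the fastest. The iterate then rolls along a curve that joins its initial point to a solution. With scheduled restarts, the method converges almost surely from almost every initial point, uses linear memory, and needs no problem-dependent constant.

The result holds for every smooth mean field with nondegenerate zeros that meets the Borkar–Meyn stability condition, whatever the attractors of its ODE. It also covers off-policy learning with deep sigmoidal networks and any positive weight decay, and linear SARSA at any temperature. For a Nesterov-type variant we prove a sample bound that is polynomial in the length and conditioning of the curve.

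## 1 Introduction

Many reinforcement learning (RL) algorithms look for a zero of a map $g:\mathbb R^d\to\mathbb R^d$ that can only be sampled. TD learning does so with the stochastic approximation (SA) iterate

$$\theta_{t+1}=\theta_t+\alpha_t\big(g(\theta_t)+M_{t+1}\big),\tag{1}$$

where $M_{t+1}$ is noise. The ODE method proves convergence of (1) from two separate hypotheses. A condition on $g$ at infinity keeps the iterates bounded (Borkar and Meyn 2000). A globally attracting equilibrium of $\dot\theta=g(\theta)$ then identifies the limit.

Outside linear on-policy evaluation, the second hypothesis often fails. Gradient TD methods (Sutton, Szepesvári and Maei 2008; Sutton et al. 2009) therefore descend a squared norm of $g$. This suffices when $g$ is affine. When $g$ is nonlinear, the objective can have local minima with $g\neq0$, and the known guarantees stop at stationarity (Maei et al. 2009, 2010).

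Deb and Bhatnagar (2021) added heavy ball momentum (Polyak 1964) to linear Gradient TD. They split the resulting method, GTD-M, into three iterates and proved that it still converges to the TD solution. In their three-timescale analysis the momentum iterate is the fastest, so the limiting ODE is the same gradient flow as without momentum. They left open what momentum gains in SA, and what happens with Nesterov's method.

We show that momentum can take the method to a solution when the gradient flow cannot. Join the equation to a trivial one by a homotopy $H(\theta,\tau)=0$. The zeros of $H$ contain a curve from the trivial solution to a true one. This curve is the level floor of a valley of $|H|^2$, so a gradient method has no reason to move along it. It may also turn backwards in $\tau$, so it cannot be traced by slowly increasing $\tau$. A heavy ball with little friction and a gentle initial push follows it to the end.

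### 1.1 Our Contribution

- We prove that GTD-M with slow momentum converges to the end of the homotopy curve with high probability, and almost surely with restarts (Theorem 2). It needs no convexity, no projection, and no assumption on local minima or on the attractors of $\dot\theta=g(\theta)$.
- For a Nesterov-type variant, we show that $\mathrm{poly}(\Lambda/p)\,\Delta^{-2}$ samples give accuracy $\Delta$ with probability $1-p$ (Theorem 3). Here $\Lambda$ bounds the length of the curve and the conditioning and noise near it.
- We verify the hypotheses for Borkar–Meyn fields, off-policy deep networks and linear SARSA (Theorem 4).
- We give a three-state problem in which the ODEs of TD and Gradient TD never approach the solution, while our method finds the exact value function (Proposition 5).

## 2 Preliminaries

Consider a finite Markov decision process with discount $\gamma\in[0,1)$ and a smooth approximator $Q_\theta$, $\theta\in\mathbb R^d$. The target policy $\pi_\theta$ is either fixed or a softmax of $Q_\theta$. In the i.i.d. off-policy setting, $(s,a)$ is drawn from an arbitrary distribution, and we observe the reward $r=r(s,a)$ and the next state $s'$. Put

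$$\delta(\theta)=r+\gamma\sum_{a'}\pi_\theta(a'|s')Q_\theta(s',a')-Q_\theta(s,a),\qquad \hat g(\theta)=\delta(\theta)\nabla Q_\theta(s,a).\tag{2}$$

The mean field is $g=\mathbb E\hat g$, and its zeros are the TD fixed points. The Jacobian $\hat A=D\hat g$ is an unbiased sample of $Dg$. Only products $\hat A^Tu$ are needed, and each costs a constant multiple of evaluating $\delta$ (Pearlmutter 1994). We write $\hat g_t,\hat A_t$ for the samples taken at $\theta_t$.

Fix an initial point $\theta^\circ$ and a weight decay $\lambda\ge0$. The equation to be solved is

$$G(\theta):=g(\theta)-\lambda(\theta-\theta^\circ)=0.\tag{3}$$

For $\lambda=0$, **GTD** is the pair of iterates

$$\theta_{t+1}=\theta_t-\alpha_t\hat A_t^Tu_t,\qquad u_{t+1}=u_t+\beta_t(\hat g_t-u_t).$$

When $\alpha_t/\beta_t\to0$, its ODE is the gradient flow of $\mathrm{NEU}=|g|^2$, up to a constant factor. Nonlinear **GTD2** and **TDC** descend $\mathrm{MSPBE}=g^T\mathbb E[\nabla Q_\theta\nabla Q_\theta^T]^{-1}g$ instead. Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm.

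## 3 Gradient TD with Momentum along a Homotopy

Fix a smooth function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and is strictly increasing in between. For $z=(\theta,\tau)\in\mathbb R^{d+1}$ define

$$H(z)=\chi(\tau)G(\theta)-(1-\chi(\tau))(\theta-\theta^\circ),\qquad J=DH,\qquad F=\tfrac12|H|^2.\tag{4}$$

With $\hat G_t=\hat g_t-\lambda(\theta_t-\theta^\circ)$ and $\chi_t=\chi(\tau_t)$, unbiased samples of $H$ and $J$ are

$$\hat H_t=\chi_t\hat G_t-(1-\chi_t)(\theta_t-\theta^\circ),$$
$$\hat J_t=\Big[\ \chi_t(\hat A_t-\lambda I)-(1-\chi_t)I\ \ \Big|\ \ \chi'(\tau_t)(\hat G_t+\theta_t-\theta^\circ)\ \Big].$$

The **GTD-M** recursion of Deb and Bhatnagar, applied to $H$, is

$$z_{t+1}=z_t-\alpha_t\hat J_t^Tu_t+\eta_t(z_t-z_{t-1}),\qquad u_{t+1}=u_t+\beta_t(\hat H_t-u_t).\tag{5}$$

We keep their parameterization, which they credit to Avrachenkov, Patil and Thoppe (2020). For a constant $w>0$,

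$$\beta_t=t^{-\beta},\quad \varrho_t=t^{-\varrho},\quad \xi_t=t^{-\xi},\quad \alpha_t=\varrho_t\xi_t,\quad \eta_t=\frac{\varrho_t-w\alpha_t}{\varrho_{t-1}}.$$

The step-sizes of $u_t$, $z_t$ and the velocity $(z_t-z_{t-1})/\varrho_{t-1}$ are then $\beta_t$, $\varrho_t$ and $\xi_t$. Their theorem takes $\xi<\beta<\varrho$. We take

$$\tfrac12<\beta<\varrho<\xi<1.\tag{6}$$

Let $\omega_t=\sqrt{\alpha_t}$, and let $\mathbf e$ be the unit vector in the $\tau$ direction. To *launch* the method at time $n\geq2$ means to set

$$z_n=(\theta^\circ,0),\qquad u_n=0,\qquad z_{n-1}=z_n-\frac{\omega_{n-1}}{\sqrt{\log n}}\,\mathbf e.\tag{7}$$

Without the momentum term, the iterate would never leave $z_n$.

We also study a variant with constant step-sizes, which we call **GTD-N**:

$$v_{t+1}=v_t-\bar\xi\,\hat J_t^Tu_t,\qquad u_{t+1}=u_t+\bar\beta(\hat H_t-u_t),\qquad z_{t+1}=z_t+\bar\varrho\,(v_t-\hat J_t^Tu_t).\tag{8}$$

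The sequence $\bar z_t=z_t-(\bar\xi^{-1}-1)\bar\varrho v_t$ is a heavy ball with $\eta=1$ whose samples are taken at the look-ahead point $z_t=\bar z_t+(\bar\xi^{-1}-1)(\bar z_t-\bar z_{t-1})$. This is the device of Nesterov (1983), with a longer look-ahead. Both methods use one sample per step and store three vectors besides $\theta^\circ$.

## 4 Convergence Analysis

### 4.1 The Homotopy Curve

Our convergence theorems hold for any $H$, with $J$ and $F$ as in (4), that satisfies the following conditions. Here $\mathcal F_t$ is the history before the $t$-th sample.

**(B1)** $H:\mathbb R^{d+1}\to\mathbb R^d$ is $C^3$, and $H(\theta,\tau)=G(\theta)$ for $\tau\ge1$.

**(B2)** Given $\mathcal F_t$, the samples $\hat H_t,\hat J_t$ have means $H(z_t),J(z_t)$. For a locally bounded function $K$,
$$\mathbb E\big[|\hat H_t-H(z_t)|^2+\|\hat J_t-J(z_t)\|^2\,\big|\,\mathcal F_t\big]\le K(\theta_t).$$
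The last column of $\hat J_t$ is zero when $\tau_t\ge1$.

**(B3)** There is a unit-speed $C^1$ curve $\Gamma:[0,\infty)\to\mathbb R^{d+1}$ on which $H=0$ and $J$ has rank $d$. It satisfies $\Gamma(0)=(\theta^\circ,0)$ and $\Gamma'(0)=\mathbf e$. For some $\ell>0$ and $\theta^*$, we have $\Gamma(\ell+s)=(\theta^*,1+s)$ for all $s\ge0$.

These conditions imply that $G(\theta^*)=0$ and that $DG(\theta^*)$ is invertible. They follow from three assumptions on the original problem.

**$\mathcal A$1.** The map $g$ is $C^3$. Given $\mathcal F_t$, the samples $\hat g_t,\hat A_t$ have means $g(\theta_t),Dg(\theta_t)$, and their second moments are at most a locally bounded function of $\theta_t$.

**$\mathcal A$2.** For every $\theta^\circ$, the set $\{\theta: g(\theta)=\mu(\theta-\theta^\circ)\text{ for some }\mu\ge\lambda\}$ is bounded.

**$\mathcal A$3.** Either $\lambda>0$, or $Dg$ is invertible at every zero of $g$.

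Assumption $\mathcal A$2 is the Leray–Schauder boundary condition. The next lemma is the classical probability-one homotopy argument of Chow, Mallet-Paret and Yorke (1978).

**Lemma 1.** *Under $\mathcal A$1–$\mathcal A$3, the homotopy (4) satisfies (B1)–(B3) for Lebesgue-almost every $\theta^\circ$.*

*Proof.* Conditions (B1) and (B2) are immediate. Let $\kappa=1-\chi+\lambda\chi$. Where $\kappa>0$ we have $H=\kappa(\theta^\circ-\Psi)$ with $\Psi=\theta-\chi g/\kappa$, and $\Psi$ does not depend on $\theta^\circ$.

Sard's theorem says that almost every point is a regular value of a $C^2$ map from an open subset of $\mathbb R^{d+1}$ to $\mathbb R^d$. Let $\theta^\circ$ be a regular value of $\Psi$. Then $J=-\kappa D\Psi$ has rank $d$ at every zero of $H$ with $\kappa>0$. If $\kappa=0$, then $\lambda=0$ and $\tau\geq1$, so $J=[Dg\,|\,0]$ has rank $d$ at every zero by $\mathcal A$3. Hence $H^{-1}(0)$ is a closed set and a one-dimensional submanifold without boundary.

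Its part in $\{\tau\le0\}$ is the half-line $\{\theta^\circ\}\times(-\infty,0]$. The component containing this half-line is not a circle, so it is a properly embedded line. Parameterize it by arc length, with $\Gamma(s)=(\theta^\circ,s)$ for $s\le0$. Since $\Gamma$ is injective, $\tau>0$ on $\Gamma$ for $s>0$.

A zero with $0<\tau\le1$ satisfies $g=\mu(\theta-\theta^\circ)$ with $\mu=\kappa/\chi\ge\lambda$. By $\mathcal A$2, the zeros with $0\le\tau\le1$ form a compact set, which $\Gamma$ must leave. So there is a first $\ell$ at which $\Gamma(\ell)$ has the form $(\theta^*,1)$. There $J=[DG(\theta^*)\,|\,0]$, so $DG(\theta^*)$ is invertible. By the implicit function theorem, the zero set near $\{\theta^*\}\times[1,\infty)$ is a graph over $\tau$. Hence $\Gamma$ continues along this half-line. ∎

### 4.2 Heavy Ball Setting

**Theorem 2.** *Assume (B1)–(B3) and (6), and let $w>0$. Put $c_0=\min\{(2\beta-1)/3,\ (\xi-\varrho)/2\}$.*

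*(i) There are $C$ and $n_0$ such that GTD-M launched at any $n\ge n_0$ satisfies, with probability at least $1-Cn^{-c_0}$,*
$$\theta_t\to\theta^*\qquad\text{and}\qquad\sup_{t\ge2n}|\theta_t-\theta^*|^2\le Cn^{-c_0}.$$

*(ii) Launch the method afresh at each time $n=2^k$, and let $\theta^{(k)}$ be the value of $\theta_{2n}$ reached by that run. Then $\theta^{(k)}\to\theta^*$ almost surely.*

*Proof.* Part (i) is proved in Appendix A1. Part (ii) follows from (i) and the Borel–Cantelli lemma, since $\sum_k2^{-c_0k}<\infty$. ∎

**Remark 1.** Each separation in (6) has a role. The ball oscillates across the valley with frequency of order $\omega_t$, and friction acts at rate $w\xi_t$. The condition $\xi_t\ll\varrho_t$ makes friction negligible while the ball travels. The lag in $u_t$ feeds energy into the ball at a rate of order $\alpha_t/\beta_t$. The condition $\varrho_t\ll\beta_t$ makes friction dominate this effect, so the ball settles once it arrives.

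**Remark 2.** The linear off-policy problem $g=\bar A\theta+\bar b$ is covered for every invertible $\bar A$, even when $\mathcal A$2 fails. Take $\theta^\circ=0$ and $H=\bar A\theta+\chi(\tau)\bar b$, for which (B1)–(B3) are immediate.

### 4.3 Look-Ahead Setting

The proof of Theorem 2 does not give a polynomial bound on $n_0$. Look-ahead damps the motion across the valley while hardly slowing the motion along it, and this yields such a bound.

Let $\Lambda\ge2$ be any number such that

- $\ell\le\Lambda$, and the least singular value of $J$ on $\Gamma$ is at least $2/\Lambda$;
- $\|J\|$, $\|DJ\|$ and $K$ are at most $\Lambda$ within distance $2$ of $\Gamma$.

A finite $\Lambda$ exists under (B1)–(B3). Given $\epsilon>0$, run GTD-N for $N=\lceil(\Lambda+1)\epsilon^{-25}\rceil$ steps with

$$\bar\beta=\epsilon^{18},\quad\bar\varrho=\epsilon^{23},\quad\bar\xi=\epsilon^{24},\qquad z_0=(\theta^\circ,0),\quad u_0=0,\quad v_0=\epsilon^2\mathbf e.$$

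For $t\ge N$, freeze $\tau$ and continue with (5) for $\theta$ and $u$, using $\eta_t=0$, $\beta_t=1/(\epsilon t)$ and $\alpha_t=\sqrt\epsilon\,\beta_t$.

**Theorem 3.** *There is a universal polynomial $P$ such that, under (B1)–(B3), for all $\epsilon\le1/P(\Lambda)$ and $t\ge N$,*
$$\mathbb P\big(|\theta_t-\theta^*|^2>\epsilon^{-24}/t\big)\le P(\Lambda)\,\epsilon.$$
*In particular, for $p,\Delta\in(0,1)$, the choice $\epsilon=p/P(\Lambda)$ gives accuracy $\Delta$ with probability at least $1-p$ from $\mathrm{poly}(\Lambda/p)\,\Delta^{-2}$ samples.*

*Proof.* See Appendix A2. ∎

The dimension enters only through $\Lambda$, and the behaviour of $H$ away from the curve does not enter at all. We have not optimized the exponents.

### 4.4 Applications

**Theorem 4.** *In each case below, $\mathcal A$1–$\mathcal A$3 hold. Hence, for almost every $\theta^\circ$, Theorems 2 and 3 apply and $\theta^*$ solves (3).*

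*(a) **Borkar–Meyn fields.** The map $g$ is Lipschitz and satisfies $\mathcal A$1 and $\mathcal A$3. The maps $g(c\theta)/c$ converge to $g_\infty(\theta)$ uniformly on compacts as $c\to\infty$, and the origin is globally asymptotically stable for $\dot\theta=g_\infty(\theta)$.*

*(b) **Off-policy deep networks.** The samples are given by (2), and $\lambda>0$ is arbitrary. The approximator is $Q_\theta=Q_{\max}h_m$ with $h_m$ scalar, where $h_0=\phi(s,a)$ and $h_k=\sigma(W_kh_{k-1}+b_k)$. All weights are trained. The depth and widths are arbitrary, and $\sigma$ is smooth with $\sigma$ and $\sigma'$ bounded.*

*(c) **Linear SARSA.** Here $\lambda=0$ and $Q_\theta=\Phi\theta$, with $\Phi$ of full column rank. Actions follow $\pi_\theta$, a softmax of $Q_\theta$ at any positive temperature, mixed with the uniform policy with a fixed positive weight. The uniform policy induces an irreducible chain. One sample is an excursion between successive visits to a fixed state–action pair $x^\circ$. The reward vector lies outside a Lebesgue null set.*

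*Proof.* (a) Suppose $g(\theta_k)=\mu_k(\theta_k-\theta^\circ)$ with $\mu_k\ge0$ and $|\theta_k|\to\infty$. Along a subsequence, $\theta_k/|\theta_k|\to x$. Dividing by $|\theta_k|$ gives $g_\infty(x)=\mu x$ for some $\mu\ge0$. Since $g_\infty$ is positively homogeneous, $e^{\mu t}x$ solves the limiting ODE. It does not tend to zero, which is a contradiction. So $\mathcal A$2 holds.

(b) Assumption $\mathcal A$1 holds because $\hat g$ is one of finitely many smooth maps, and $\mathcal A$3 holds because $\lambda>0$. The TD error is bounded uniformly in $\theta$. By the chain rule, the gradient of $Q_\theta$ in the layer $\theta^{[k]}=(W_k,b_k)$ has norm at most $C\prod_{j>k}\|W_j\|$. So $g(\theta)=\mu(\theta-\theta^\circ)$ with $\mu\ge\lambda$ implies
$$|\theta^{[k]}-\theta^{\circ[k]}|\le\frac C\lambda\prod_{j>k}\|W_j\|.$$
Induction from $k=m$ down to $k=1$ gives $\mathcal A$2.

(c) Let $X_0,\dots,X_L$ be the excursion under $\pi_\theta$, with $X_k=(s_k,a_k)$, and let $\delta_k=r(X_k)+\gamma Q_\theta(X_{k+1})-Q_\theta(X_k)$. Use the samples
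$$\hat g=\sum_{k<L}\delta_k\phi(X_k),\qquad\hat A=D\hat g+\hat g\sum_{k=1}^L\nabla\log\pi_\theta(a_k|s_k)^T.$$
Action probabilities are bounded below, so $L$ has a geometric tail uniformly in $\theta$. This bounds the second moments and permits differentiation under the expectation, which gives $\mathbb E\hat A=Dg$.

Let $P_\theta$ be the state–action kernel and $d_\theta$ its stationary law. Let $N_\theta=\mathrm{diag}(d_\theta)/d_\theta(x^\circ)$ hold the expected visit counts. Then
$$g(\theta)=\Phi^TN_\theta(r+\gamma P_\theta\Phi\theta-\Phi\theta).$$
This map is smooth, so $\mathcal A$1 holds, and its zeros are exactly the SARSA fixed points.

The diagonal of $N_\theta$ is bounded above and away from zero. By stationarity, $Q^TN_\theta P_\theta Q\le Q^TN_\theta Q$ for all $Q$. Hence $(\theta-\theta^\circ)^Tg(\theta)\le C(1+|\theta|)-c|\theta|^2$ with $c>0$, which gives $\mathcal A$2.

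Finally, $\partial g/\partial r=\Phi^TN_\theta$ is onto, so the zeros of $(\theta,r)\mapsto g$ form a smooth manifold. Assumption $\mathcal A$3 holds whenever $r$ is a regular value of the projection of this manifold onto $r$. By Sard's theorem, almost every $r$ is such a value. ∎

## 5 An Example

The next example can be checked by hand. Like the divergent spiral of Tsitsiklis and Van Roy (1997), it exploits the rotation of a three-state chain.

There is one action, the chain moves from $s$ to $s+1$ modulo $3$, rewards are zero, and $\gamma=1/2$. States are sampled uniformly and $\lambda=0$. For $\theta\in\mathbb R^2$ and $y=|\theta|^2$, let

$$V_\theta(s)=\theta^T\psi(s)+f(y),\qquad\psi(s)=\sqrt2\big(\cos\tfrac{2\pi s}3,\ \sin\tfrac{2\pi s}3\big),\qquad f(y)=20ye^{-y}.$$

**Proposition 5.** *The only TD fixed point is $\theta=0$, and it represents the value function exactly. From any $|\theta^\circ|\ge3$, the TD ODE and the gradient flows of NEU and MSPBE stay in $\{y>2\}$ forever. From almost every such $\theta^\circ$, restarted GTD-M converges to $0$ almost surely, along a curve on which $\tau$ is not monotone.*

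*Proof.* We have $\mathbb E\psi=0$ and $\mathbb E\psi\psi^T=I$, and $\psi(s+1)$ is $\psi(s)$ rotated by $2\pi/3$. Write $\theta^\perp$ for $\theta$ rotated by $-\pi/2$. Then
$$g(\theta)=m(y)\theta+\tfrac{\sqrt3}4\theta^\perp,\qquad m(y)=400y(y-1)e^{-2y}-\tfrac54.$$
So $0$ is the only zero, and $V_0=0$ is the value function. Both $Dg(0)$ and $g_\infty$ equal the Hurwitz map $\theta\mapsto-\frac54\theta+\frac{\sqrt3}4\theta^\perp$. Theorem 4(a) therefore applies.

Numerically, $m(2)\approx13.40$ and $m(4)\approx0.36$. The TD ODE has $\dot y=2m(y)y$, which is positive at $y=2$. The two objectives are
$$\mathrm{NEU}=y\Big(m^2+\frac3{16}\Big),\qquad\mathrm{MSPBE}=y\Big(\frac{m^2}{1+4yf'(y)^2}+\frac3{16}\Big).$$
Both are below $1.3$ at $y=4$ and above $6$ at $y=2$. Neither gradient flow can pass from the first circle to the second.

On the curve, $\mu|\theta-\theta^\circ|=|g|$ with $\mu=(1-\chi)/\chi$, which decreases in $\tau$. At the first crossing of $y=4$, we get $\mu\le1.2/(|\theta^\circ|-2)$. At the later crossing of $y=2$, we get $\mu\ge18/(|\theta^\circ|+2)$, which is larger. So $\tau$ decreases somewhere in between. ∎

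With fast momentum, GTD-M applied to $g$ has the gradient flow of NEU as its limiting ODE. That ODE is therefore trapped as well.

## 6 Related Work and Conclusion

Nonlinear GTD2, TDC and Greedy-GQ (Maei et al. 2009, 2010) converge to stationary points. Zap Q-learning (Chen et al. 2020) keeps a $d\times d$ matrix, and its convergence to a zero assumes that $|g|^2$ has no other stationary point. Brandfonbrener and Bruna (2020) prove global convergence of the TD ODE for overparameterized approximators that are well conditioned relative to the reversibility of the chain.

Fixed points of linear SARSA exist for continuous policies (de Farias and Van Roy 2000). The convergence theorems of Melo, Meyn and Ribeiro (2008) and Zou, Xu and Liang (2019) need a policy with a small Lipschitz constant. For larger constants, Zhang, Tachet des Combes and Laroche (2023) prove convergence to a region.

Earlier analyses of momentum in SA typically give the same limit sets as without it. Examples are critical points in Gadat, Panloup and Saadane (2018) and chain transitive sets of the mean ODE in Redder, Ramaswamy and Karl (2023).

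Homotopy methods with exact function values are classical (Kellogg, Li and Yorke 1976; Smale 1976; Chow, Mallet-Paret and Yorke 1978; Allgower and Georg 1990). Incerti, Parisi and Zirilli (1979) proposed damped second-order dynamics for nonlinear equations. That a stiff potential confines a particle to its zero set goes back to Rubin and Ungar (1957), and Lemma 6 below is a quantitative case of their principle. Annealing and random search (Gelfand and Mitter 1991; Yakowitz 1993) also give global guarantees under noise, but they do so by exploring the whole space. To our knowledge, it is new that a single-sample momentum recursion traces the homotopy curve by itself, with no linear solves and no corrector loop.

Our results have limits. They need smoothness, which excludes ReLU units and the hard maximum. They need independent or regenerative samples. They find a TD fixed point, which in general need not be a good approximation of the value function. The bound in Theorem 3 has high degree, and $\Lambda$ should be expected to be exponential in $d$ in the worst case, in view of the query lower bounds for Brouwer fixed points (Hirsch, Papadimitriou and Vavasis 1989). It would be useful to identify RL problems whose curves are short, and to learn whether the plain heavy ball also has a polynomial bound.

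# Appendix

Both proofs use the following three tools.

**The tangent field.** Where $J$ has rank $d$, let $T(z)$ be the unit vector in $\ker J(z)$ for which $\det\binom{J}{T^T}$ has a fixed sign. Choose the sign so that $T(\Gamma(0))=\mathbf e$. By continuity, $\Gamma'=T(\Gamma)$. Differentiating $JT=0$ and $|T|=1$ gives $\|DT\|\le\|DJ\|/\sigma_{\min}(J)$. Note that $\nabla F=J^TH$ is orthogonal to $T$.

**The noise.** The sequences $M_{t+1}=\hat H_t-H(z_t)$ and $M'_{t+1}=(\hat J_t-J(z_t))^Tu_t$ have conditional mean zero. Their conditional second moments are at most $K(\theta_t)$ and $K(\theta_t)|u_t|^2$.

**A recursion bound.** Suppose $y_{t+1}=(1-b_t)y_t+S_{t+1}-S_t+b_te_t$ for $t\ge m$, with $b_t\in[0,1]$ and $S_m=0$. Then

$$|y_t|\le|y_m|\prod_{k=m}^{t-1}(1-b_k)+2\max_{m\le k\le t}|S_k|+\max_{m\le k<t}|e_k|.\tag{9}$$

Indeed, $y_{t+1}-S_{t+1}=(1-b_t)(y_t-S_t)+b_t(e_t-S_t)$. The bound also holds for nonnegative scalars $y_t$ that satisfy the recursion with "$\le$".

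## A1 Proof of Theorem 2

In this section $c,C>0$ may depend on the problem, $w$ and the exponents, but not on $n$ or $\epsilon$. We first study a frictionless ball, then show that the iterates track it, and finally show that they settle.

**Lemma 6.** *Let $\ddot Z=-\nabla F(Z)$, with $Z(0)=\Gamma(0)$ and $\dot Z(0)=\epsilon\mathbf e$. For small $\epsilon>0$ and $0\le s\le\bar s:=(\ell+1)/\epsilon$,*
$$|Z(s)-\Gamma(\epsilon s)|\le C\epsilon,\qquad|\dot Z(s)-\epsilon\Gamma'(\epsilon s)|\le C\epsilon^2.$$

*Proof.* Choose $r>0$ so that $J$ has rank $d$ on the closed $r$-neighbourhood of $\Gamma([0,\ell+1])$. We work up to the first time that $|Z(s)-\Gamma(\epsilon s)|=r$, or up to $\bar s$ if that comes earlier. Along $Z$, put
$$h=H(Z),\qquad q=\dot h=J\dot Z,\qquad B=JJ^T,\qquad k=B^{-1}D^2H[\dot Z,\dot Z].$$
Conservation of energy gives $|\dot Z|^2+|h|^2=\epsilon^2$. Since also $|\ddot Z|\le C|h|$,
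$$|k|\le C\epsilon^2,\qquad|\dot k|\le C\epsilon(\epsilon^2+|h|)\le C\epsilon(\epsilon^2+|h-k|).$$

The equation of motion gives $\dot q=-B(h-k)$. So $E=q^TB^{-1}q+|h-k|^2$ satisfies
$$\dot E=q^T\tfrac{d}{ds}(B^{-1})\,q-2(h-k)^T\dot k\le C\epsilon(E+\epsilon^4).$$
We have $h(0)=q(0)=0$, so $E(0)\le C\epsilon^4$. Since $\epsilon s\le\ell+1$, Gronwall's inequality yields $E\le C\epsilon^4$. Hence $|h|+|q|\le C\epsilon^2$.

Write $\dot Z=\varsigma T(Z)+J^TB^{-1}q$, an orthogonal decomposition. The energy identity gives $\varsigma^2=\epsilon^2+O(\epsilon^4)$. As $\varsigma$ is continuous and $\varsigma(0)=\epsilon$, we get $\varsigma=\epsilon+O(\epsilon^3)$. Thus
$$\dot Z=\epsilon T(Z)+O(\epsilon^2).$$
The curve $\Gamma(\epsilon s)$ solves the same equation without the error term. A second use of Gronwall's inequality gives $|Z-\Gamma(\epsilon s)|\le C\epsilon<r$, so the estimates hold up to $\bar s$. The velocity bound follows because $T$ is Lipschitz. ∎

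From now on, $\epsilon=(\log n)^{-1/2}$, $\iota=n^{-c_0}$, and $n$ is large. Define
$$p_t=\frac{z_t-z_{t-1}}{\omega_{t-1}},\qquad y_t=u_t-H(z_t).$$
Then $p_n=\epsilon\mathbf e$, $y_n=0$, and (5) becomes

$$\begin{aligned}
p_{t+1}&=(1-f_t)p_t-\omega_t\big(\nabla F(z_t)+J(z_t)^Ty_t+M'_{t+1}\big),\\
z_{t+1}&=z_t+\omega_tp_{t+1},\\
y_{t+1}&=(1-\beta_t)y_t+\beta_tM_{t+1}-\big(H(z_{t+1})-H(z_t)\big).
\end{aligned}\tag{10}$$

Here $f_t=1-\eta_t\omega_{t-1}/\omega_t=w\xi_t+O(1/t)$. By (6) and the choice of $c_0$, for $t\ge n$,

$$\omega_t+\frac{|f_t|}{\omega_t}+\frac{\omega_t}{\beta_t}\le C\iota,\qquad\sum_{k\ge n}\beta_k^2\le C\iota^3,\qquad\frac{\omega_t^2}{\beta_t}+\frac{\xi_t^2}{\beta_t}+\frac1t=o(\xi_t).\tag{11}$$

Let $s_t=\sum_{k=n}^{t-1}\omega_k$, and let $N$ be the last $t$ with $s_t\le\bar s$. Since $\bar s=O(\sqrt{\log n})$ and $(\varrho+\xi)/2<1$, we have $N\le3n/2$.

**Lemma 7.** *With probability at least $1-C\iota$,*
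$$|z_N-(\theta^*,2)|\le C\epsilon,\qquad|p_N-\epsilon\mathbf e|\le C\epsilon^2,\qquad|y_N|\le C\iota.$$

*Proof.* Put $X_t=(z_t,p_t)$ and $\bar X_t=(Z(s_t),\dot Z(s_t))$. Let $\nu$ be the first $t$ with $|X_t-\bar X_t|+|y_t|>1$, or $N$ if that comes earlier. By Lemma 6, the iterates $z_t,p_t,u_t$ lie in a fixed ball for $t<\nu$. Consider the stopped martingales
$$S_t=\sum_{n\le k<t\wedge\nu}\beta_kM_{k+1},\qquad S'_t=\sum_{n\le k<t\wedge\nu}\omega_kM'_{k+1}.$$
Their second moments are at most $C\iota^3$. By Doob's inequality, both stay below $\iota$ in norm with probability at least $1-C\iota$. We work on this event.

For $t<\nu$, (10) gives $|p_{t+1}-p_t|\le C\iota$, and hence $|z_{t+1}-z_t|\le C\omega_t\le C\iota\beta_t$. By (9), $|y_t|\le C\iota$ for $t\le\nu$. With $\mathcal V(z,p)=(p,-\nabla F(z))$, it follows from (10) and (11) that
$$X_{t+1}=X_t+\omega_t\big(\mathcal V(X_t)+O(\iota)\big)-(0,S'_{t+1}-S'_t).$$
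The exact solution satisfies $\bar X_{t+1}=\bar X_t+\omega_t(\mathcal V(\bar X_t)+O(\iota))$, and $\bar X_n=X_n$. Summing and applying the discrete Gronwall inequality gives
$$|X_t-\bar X_t|\le C\iota(1+\bar s)e^{C\bar s}=n^{-c_0+o(1)}\le\epsilon^2\qquad(t\le\nu).$$
So $\nu=N$. Since $\epsilon s_N=\ell+1+O(\epsilon\omega_N)$, the claim follows from Lemma 6 and (B3). ∎

**Lemma 8.** *Given $\mathcal F_N$ and the conclusion of Lemma 7, with probability at least $1-C\iota$ we have $\theta_t\to\theta^*$ and $\sup_{t\ge2n}|\theta_t-\theta^*|^2\le C\iota$.*

*Proof.* By Lemma 7, $\tau_N\ge1$ and $\tau_N>\tau_{N-1}$. While $\tau_t\ge1$, (B2) gives $\tau_{t+1}-\tau_t=\eta_t(\tau_t-\tau_{t-1})$, with $\eta_t\ge0$. So $\tau_t\ge1$ for all $t\ge N$. We may therefore drop the $\tau$ coordinate from (10) and read $H$ as $G$.

Let $x_t=\theta_t-\theta^*$. Since $DG(\theta^*)$ is invertible, there is $r>0$ such that $c|x|^2\le F\le C|x|^2$ and $\langle x,\nabla F\rangle\ge c|x|^2$ for $|x|\le2r$. We use the energy with a small cross term, a standard device for damped dynamics:
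$$W_t=\tfrac12|p_t|^2+F(\theta_t)+\kappa_t\langle x_t,p_t\rangle+\tfrac12|y_t|^2,\qquad\kappa_t=\frac{w\xi_t}{2\omega_t}\le C\iota.$$
When $|x_t|\le2r$, this is comparable to $U_t=|x_t|^2+|p_t|^2+|y_t|^2$. In particular, $W_N\le C\epsilon^2$.

Let $\nu$ be the first $t\ge N$ with $U_t>r^2$. For $N\le t<\nu$ put
$$R_t=\beta_t^2\big(1+|M_{t+1}|^2+|M'_{t+1}|^2\big),\qquad\zeta_t=\beta_t\langle y_t,M_{t+1}\rangle-\omega_t\langle p_t+\kappa_tx_t,M'_{t+1}\rangle,$$
and set both to zero for $t\ge\nu$. By (11), $\mathbb E\sum R_t\le C\iota^3$, and the partial sums of $\zeta_t$ form a martingale with second moment at most $C\iota^3$. So, with probability at least $1-C\iota$, both series converge and all their partial sums are at most $\iota$ in absolute value. We work on this event.

For $t<\nu$, the increments of $x_t,p_t,y_t$ are $O(\sqrt{R_t})=O(\sqrt\iota)$. Expand $W_{t+1}$ to first order using (10). The second-order terms are $O(R_t)$. The terms $\pm\omega_t\langle p_t,\nabla F\rangle$ cancel. The change in $\kappa_t$ contributes $O(U_t/t+R_t)$. What remains is

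$$\begin{aligned}
W_{t+1}-W_t\le{}&-\tfrac12w\xi_t\big(|p_t|^2+\langle x_t,\nabla F(\theta_t)\rangle\big)-\beta_t|y_t|^2\\
&+C\big(\omega_t|p_t|+\xi_t|x_t|\big)|y_t|+o(\xi_t)U_t+\zeta_t+CR_t.
\end{aligned}$$

By Young's inequality, the cross term is at most $\frac12\beta_t|y_t|^2+C\beta_t^{-1}(\omega_t^2+\xi_t^2)U_t$. The second summand is $o(\xi_t)U_t$ by (11). Hence
$$W_{t+1}\le(1-c\xi_t)W_t+\zeta_t+CR_t.\tag{12}$$
Now (9) gives
$$W_t\le C\epsilon^2\exp\Big(-c\sum_{k=N}^{t-1}\xi_k\Big)+C\iota\qquad(N\le t\le\nu).$$

If $\nu$ were finite, then $|x_\nu|\le2r$, so $U_\nu\le CW_\nu<r^2$, a contradiction. Thus $\nu=\infty$. For $t\ge2n$ the sum in the exponent is at least $cn^{1-\xi}$, so $|x_t|^2\le C\iota$.

Finally, apply (9) to (12) from a later time $m$. Since $\sum\xi_t=\infty$,
$$\limsup_{t\to\infty}W_t\le2\sup_{t\ge m}\Big|\sum_{k=m}^{t}(\zeta_k+CR_k)\Big|.$$
The right side tends to zero as $m\to\infty$, because the series converges. So $\theta_t\to\theta^*$. ∎

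Lemmas 7 and 8 together prove Theorem 2(i).

## A2 Proof of Theorem 3

In this section $C$ and the constants in $O(\cdot)$ are bounded by universal polynomials in $\Lambda$. The phrase "for small $\epsilon$" means $\epsilon\le1/C$. We take $P$ to dominate the finitely many polynomials that occur.

**Step 1: reduction to a perturbed ODE.** Let $\nu$ be the first $t$ at which one of $|z_t-\Gamma(\epsilon^2\bar\varrho t)|$, $|v_t|$, $|u_t|$ exceeds $1$, or $N$ if that comes earlier. The martingales
$$S_t=\bar\beta\sum_{k<t\wedge\nu}M_{k+1},\qquad S'_t=\bar\varrho\sum_{k<t\wedge\nu}M'_{k+1}$$
have second moments at most $CN\bar\beta^2\le C\epsilon^{11}$. By Doob's inequality, both stay below $\epsilon^5$ in norm with probability at least $1-C\epsilon$. We work on this event through Step 3.

Put $\tilde z_t=z_t+S'_t$ and $\tilde v_t=v_t+\epsilon S'_t$. Since $\bar\xi=\epsilon\bar\varrho$, for $t<\nu$,
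$$\tilde z_{t+1}=\tilde z_t+\bar\varrho\big(v_t-J(z_t)^Tu_t\big),\qquad\tilde v_{t+1}=\tilde v_t-\epsilon\bar\varrho J(z_t)^Tu_t.$$
These increments are $O(\bar\varrho)=O(\bar\beta\epsilon^5)$. So $y_t=u_t-H(\tilde z_t)$ satisfies $y_0=0$ and
$$y_{t+1}=(1-\bar\beta)y_t+\bar\beta M_{t+1}+\bar\beta\,O(\epsilon^5).$$
By (9), $|y_t|\le C\epsilon^5$ for $t\le\nu$.

Let $z(s),v(s)$ interpolate $\tilde z_t,\tilde v_t$ linearly at the times $s=\bar\varrho t$. For almost every $s\le\bar\varrho\nu$, a range contained in $[0,C\epsilon^{-2}]$,
$$\dot z=v-\nabla F(z)+O(\epsilon^5),\qquad\dot v=-\epsilon\nabla F(z)+O(\epsilon^5).\tag{13}$$

**Step 2: the velocity stays tangent.** Define
$$D=z-\Gamma(\epsilon^2s),\quad\varsigma=\langle T(z),v\rangle,\quad v^\perp=v-\varsigma T(z),\quad b=\nabla F(z)-v^\perp,\quad R^2=|v^\perp|^2+|b|^2.$$
At $s=0$ we have $D=0$, $R=0$ and $\varsigma=\epsilon^2$. We work on the largest initial subinterval of $[0,\bar\varrho\nu]$ on which
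$$|D|\le\sqrt\epsilon,\qquad R\le\epsilon^2,\qquad|\varsigma-\epsilon^2|\le\epsilon^2.\tag{14}$$
On it, for small $\epsilon$, we have $\sigma_{\min}(J(z))\ge1/\Lambda$. Also,
$$|v|\le3\epsilon^2,\qquad|H(z)|\le\Lambda|\nabla F(z)|\le CR,\qquad\dot z=\varsigma T-b+O(\epsilon^5)=O(\epsilon^2).$$

Differentiate $v^\perp=(I-TT^T)v$ and $\nabla F=J^TH$, using (13) and $JT=0$. This gives
$$\dot v^\perp=-\epsilon(v^\perp+b)+O(\epsilon^4),\qquad\dot b=-J^TJb+\epsilon(v^\perp+b)+O(\epsilon^4).$$
The vector $b$ is orthogonal to $\ker J$, so $|Jb|\ge|b|/\Lambda$. The terms in $\langle v^\perp,b\rangle$ cancel, and for small $\epsilon$,
$$\tfrac12\tfrac d{ds}R^2\le-\epsilon|v^\perp|^2-(\Lambda^{-2}-\epsilon)|b|^2+C\epsilon^4R\le-\epsilon R^2+C\epsilon^4R.$$
Hence $R\le C\epsilon^3$.

Both $\dot T$ and $\nabla F$ are orthogonal to $T$, so $\dot\varsigma=\langle\dot T,v^\perp\rangle+O(\epsilon^5)=O(\epsilon^5)$. Integrating gives $|\varsigma-\epsilon^2|\le C\epsilon^3$. Therefore
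$$\dot z=\epsilon^2T(z)+O(\epsilon^3),\qquad|H(z)|\le C\epsilon^3.\tag{15}$$

**Step 3: the position stays on schedule.** Gronwall's inequality would cost a factor exponential in $\Lambda$ here, so we treat the two components of $D$ separately. Let $T_0=\Gamma'(\epsilon^2s)$, and write $D=D_\parallel T_0+D_\perp$ with $D_\perp$ orthogonal to $T_0$.

Taylor's formula gives $H(z)=J(\Gamma(\epsilon^2s))D_\perp+O(|D|^2)$. By (14) and (15), $|D_\perp|\le C\epsilon$. Since $T(z)$ and $T_0$ are unit vectors, $\langle T_0,T(z)-T_0\rangle=-\frac12|T(z)-T_0|^2=O(|D|^2)$. Thus
$$\dot D_\parallel=\langle\dot T_0,D_\perp\rangle+\epsilon^2\langle T_0,T(z)-T_0\rangle+O(\epsilon^3)=O(\epsilon^3).$$
Integrating gives $|D|\le C\epsilon$.

For small $\epsilon$, all three inequalities in (14) are now strict. So they hold on all of $[0,\bar\varrho\nu]$. At $t=\nu$ the three quantities that define $\nu$ are $O(\epsilon)$, which forces $\nu=N$. Since $\epsilon^2\bar\varrho N\ge\ell+1$, we conclude that
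$$\tau_N\ge1,\qquad|\theta_N-\theta^*|+|u_N|\le C\epsilon.\tag{16}$$

**Step 4: the final phase.** Condition on $\mathcal F_N$ and (16). Put
$$A_*=DG(\theta^*),\qquad x_t=\theta_t-\theta^*,\qquad y_t=u_t-A_*x_t,\qquad W_t=|x_t|^2+|y_t|^2.$$
Then $W_N\le C\epsilon^2$. Let $\nu'$ be the first $t\ge N$ with $W_t>\epsilon$. For $t<\nu'$ we have $\beta_t|x_t|\le\alpha_t$, and so
$$\mathbb E[x_{t+1}-x_t\,|\,\mathcal F_t]=-\alpha_tDG(\theta_t)^T(A_*x_t+y_t),$$
$$\mathbb E[y_{t+1}-y_t\,|\,\mathcal F_t]=-\beta_ty_t+O\big(\alpha_t(|x_t|+|y_t|)\big).$$
Both increments have conditional second moment $O(\beta_t^2)$. For small $\epsilon$, $\langle DG(\theta_t)x_t,A_*x_t\rangle\ge|x_t|^2/\Lambda^2$. Young's inequality and $\alpha_t=\sqrt\epsilon\,\beta_t$ then give
$$\mathbb E[W_{t+1}|\mathcal F_t]\le\Big(1-\frac{\alpha_t}{\Lambda^2}\Big)W_t+C\beta_t^2\le\Big(1-\frac2t\Big)W_t+\frac C{\epsilon^2t^2}.$$

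Optional stopping gives
$$\mathbb P(\nu'<\infty)\le\frac1\epsilon\Big(W_N+\frac C{\epsilon^2N}\Big)\le C\epsilon.$$
Induction on $t$ gives
$$\mathbb E\big[W_t\mathbf 1_{\{t<\nu'\}}\big]\le\frac{\max\{NW_N,\ C\epsilon^{-2}\}}t\le\frac{C\epsilon^{-23}}t.$$
By Markov's inequality, $\mathbb P(t<\nu',\ W_t>\epsilon^{-24}/t)\le C\epsilon$. Adding this to $\mathbb P(\nu'<\infty)$ and to the failure probability in Step 1 proves the theorem. ∎
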